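# The $d^{1/3}$ Communication Barrier in Federated Sampling with Drift-Corrected Hamiltonian Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

This work determines the worst-case communication cost of Adaptive Federated Hamiltonian Monte Carlo (AFHMC). Liang, Wang, Lin and Song (2026) proved that $O((d/\epsilon^2)^{1/3}\log(d/\epsilon^2))$ rounds suffice for Wasserstein error $\epsilon$. We show that the exact order is
$$\min\{(d/\epsilon^2)^{1/3},(d/\epsilon)^{1/2}\}\log(d/\epsilon^2).$$
Their bound is therefore tight for $\epsilon\ge 1/d$. The lower bound comes from two clients with a standard Gaussian target, and the same instance defeats every admissible tuning. Assuming Lipschitz Hessians does not improve the exponent $1/3$. We then let the drift correction combine gradients from any bounded number of points on the momentum line. For $\epsilon\ge d^{-1/2}$, every such method needs $\Omega((d/\epsilon)^{1/3}\log(d/\epsilon^2))$ rounds. A one-line change to AFHMC attains this rate.

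## 1 Introduction

In Bayesian federated learning, several clients each hold one term of a negative log-posterior, and a server must draw a sample from the full posterior. Communication is the scarce resource. Federated samplers save it by letting each client simulate a trajectory with its own data and then averaging the endpoints. When the data differ, the trajectories separate and their average is biased.

For federated averaging Hamiltonian Monte Carlo (FA-HMC), this bias forces about $\sqrt d/\epsilon$ rounds (Liang et al., 2025). AFHMC (Liang et al., 2026) corrects each local force with a control variate computed at the start of the trajectory. It needs $O((H/\epsilon^2)^{1/3}\log(d/\epsilon^2))$ rounds in the heterogeneous regime, where $H=O(d)$ measures heterogeneity. Its authors are motivated by the rate $(d/\epsilon^2)^{1/4}$ of centralized HMC under additional smoothness (Mangoubi and Vishnoi, 2018). They also suggest that a Hessian smoothness condition would improve their result.

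The usual test cases suggest that the exponent $1/3$ is an artifact of the proof. On coordinatewise separable problems, including their Gaussian benchmark, AFHMC achieves the exponent $1/4$ (Remark 4.5). This work shows that $1/3$ is nevertheless correct. Small errors in many coordinates can add up to a systematic force on a single coordinate.

## 2 Related Works and Our Contributions

**Lower bounds for local updates.** The closest lower bound is that of Liang et al. (2025) for FA-HMC, which has no drift correction. We know of no earlier lower bound for AFHMC. In optimization, Glasgow et al. (2022) derive lower bounds for federated averaging from the bias created when dispersed iterates meet a nonlinear gradient. Our three-client example uses this principle, with the dispersion produced by heterogeneity in high dimension. Mangold et al. (2025) and Tang and Peng (2026) show that gradient noise leaves a bias in SCAFFOLD (Karimireddy et al., 2020). All gradients here are exact.

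**Other samplers.** A server can also simulate a centralized sampler, spending one round per gradient. The randomized midpoint method then uses $\widetilde O((d/\epsilon^2)^{1/3})$ rounds (Shen and Lee, 2019). With unrestricted computation, $d^{o(1)}$ queries suffice at condition number two and constant total variation error (OpenAI, 2026). Parallel samplers reduce rounds by sending many gradients at once (Anari et al., 2024). Our lower bounds concern averaged local trajectories. Our upper bounds show that they are sharp, and are not claimed as records among all protocols.

**Techniques.** The two-client example is modeled on the ponderomotive force of classical mechanics (Landau and Lifshitz, 1976, §30). Gaussian random fields also serve as hard potentials in the query lower bound of Zhou and Suzuki (2026). Our upper bound sums local errors through a resolvent equation, following Kipnis and Varadhan (1986) and Mattingly et al. (2010). Pedrotti and Whalley (2026) and Chen et al. (2026) recently used this approach for centralized Langevin schemes. Inequality (12) is of the asymptotic strong Feller type of Hairer and Mattingly (2006).

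Our contributions are the following.

1. We find the worst-case cost of AFHMC up to constant factors. We also show that its known dependence on $H$ is sharp when $H\gtrsim1/\epsilon$.
2. We show that the exponent $1/3$ persists when the Hessians are Lipschitz in operator norm.
3. We prove a $(d/\epsilon)^{1/3}$ barrier for a class of drift corrections that includes randomized and higher-order interpolation rules.
4. We attain this barrier by moving the control variate to the predicted end of the trajectory. This needs no extra communication or smoothness.

## 3 Motivation and Algorithm

Client $c$ has a potential $f_c$ on $\mathbb R^d$ and a weight $w_c\ge0$, with $\sum_cw_c=1$. The target is $\pi\propto e^{-f}$, where $f=\sum_cw_cf_c$. Put $g_c=f_c-f$. We fix a stepsize $\eta$ and a number of leapfrog steps $K$, and write $T=K\eta$.

An *anchor rule of size $J$* consists of real numbers $\sigma_i$ and $\beta_{ki}$, for $1\le i\le J$ and $0\le k<K$, such that $\sum_i|\beta_{ki}|\le J$ for each $k$. These numbers may be random. In that case they are drawn i.i.d. across rounds, independently of the momenta.

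**Algorithm 1 (one round from $\theta=\theta_t$).**

1. The server draws $p\sim N(0,I_d)$ and sends $(\theta,p)$. The anchors are $A_i=\theta+\sigma_iTp$.
2. The clients upload $\nabla f_c(A_i)$, and the server returns $\nabla f(A_i)$.
3. Client $c$ runs leapfrog with the corrected gradient $\Phi_k^c=\nabla f_c(q_k^c)-\sum_i\beta_{ki}\nabla g_c(A_i)$:
$$q_0^c=\theta,\qquad q_1^c=\theta+\eta p-\tfrac{\eta^2}{2}\Phi_0^c,\qquad q_{k+1}^c=2q_k^c-q_{k-1}^c-\eta^2\Phi_k^c.\tag{1}$$
4. The server sets $\theta_{t+1}=F(\theta,p):=\sum_cw_cq_K^c$.

AFHMC is the rule with $J=1$, $\beta\equiv1$ and $\sigma=0$. We call the rule with $J=1$, $\beta\equiv1$ and $\sigma=1$ *look-ahead AFHMC*.

The following heuristic explains our examples. Give two clients opposite ripples $\pm\lambda^2\sum_{i\le n}\sin(y_i/\lambda)$, with wavelength $\lambda$ somewhat below $T$. The anchor gradient becomes stale after time $\lambda$. Each coordinate then slides about $\lambda^3$ down its client's ripple. These displacements have random signs, but each lowers the ripple energy by about $\lambda^4$.

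Now let the amplitude of the ripple depend on one further coordinate $x$. Both clients are pushed toward larger amplitude, so averaging preserves this force. Smoothness allows the amplitude a slope of $\min\{1,1/(\lambda\sqrt n)\}$. The force on $x$ is then of order $\min\{\lambda^4n,\lambda^3\sqrt n\}$.

## 4 Convergence Analysis

We use the assumptions of Liang et al. (2026).

**Assumption 1.** Every $f_c$ is $m$-strongly convex.

**Assumption 2.** Every $\nabla f_c$ is $M$-Lipschitz.

The starting point $\theta_0$ is deterministic, and $\pi_t$ denotes the law of $\theta_t$. The communication cost is the burn-in time
$$t_\epsilon=\inf\{t:\ \mathcal W_2(\pi_s,\pi)\le\epsilon\text{ for all }s\ge t\},$$
which may be infinite. The error bound of Liang et al. (2026) decreases in $t$, so their theorem bounds this quantity. Their heterogeneity metric $H$ is recalled in Appendix C.

A *standard instance* has equal weights, smooth potentials with $\frac12I\preceq\nabla^2f_c\preceq\frac32I$, and $f(\theta)=|\theta|^2/2$. A tuning $(K,\eta)$ is *admissible* if $K\eta\le1$. This includes the range $K\eta\le\sqrt m/(2M)$ analyzed for AFHMC. In the next three theorems, $\epsilon_0>0$, $d_0$ and all implied constants are absolute.

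**Theorem 4.1 (Lower bound for AFHMC).** *Let $n\ge1$ be an integer, $d\ge8n$ and $0<\epsilon\le\epsilon_0$. There is a standard instance with two clients and $H\le n$ on which AFHMC satisfies*
$$t_\epsilon\gtrsim\min\{(n/\epsilon^2)^{1/3},(n/\epsilon)^{1/2}\}\log(d/\epsilon^2)$$
*for every admissible tuning and every $\theta_0$.*

**Theorem 4.2 (Lipschitz Hessians).** *Let $d\ge d_0$ and $1/d\le\epsilon\le\epsilon_0$. There is a standard instance with two clients, whose Hessians are $1$-Lipschitz in operator norm, on which AFHMC satisfies*
$$t_\epsilon\gtrsim(d/\epsilon^2)^{1/3}(\log d)^{1/3}$$
*for every admissible tuning and every $\theta_0$.*

**Theorem 4.3 (Barrier for all anchor rules).** *Let $J\ge1$ and $d^{-1/2}\le\epsilon\le\epsilon_0J^{-10}$. There is a standard instance with three clients on which*
$$t_\epsilon\gtrsim J^{-14}(d/\epsilon)^{1/3}\log(d/\epsilon^2)$$
*for every anchor rule of size $J$, every admissible tuning and every $\theta_0$.*

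In each theorem the instance is chosen first, so the tuning may use full knowledge of it. The matching upper bounds are as follows.

**Theorem 4.4 (Convergence).** *Under Assumptions 1–2 there are $T_0,C>0$, depending only on $m$ and $M$, with the following property. For $T\le T_0$, AFHMC ($\sigma=0$) and look-ahead AFHMC ($\sigma=1$) satisfy*
$$\mathcal W_2(\pi_t,\pi)\le\Big(1-\frac{mT^2}4\Big)^t\mathcal W_2(\pi_0,\pi)+C\eta\sqrt d+C\min\{T^3\sqrt d,\ \mathcal B_\sigma\},$$
*where $\mathcal B_0=T^4d$ and $\mathcal B_1=T^4\sqrt d+T^6d$. If $\mathcal W_2(\pi_0,\pi)=O(\sqrt d)$ and $\epsilon\le1/2$, suitable tunings therefore give*
$$t_\epsilon\lesssim\log(d/\epsilon^2)\cdot\begin{cases}\min\{(d/\epsilon^2)^{1/3},(d/\epsilon)^{1/2}\},&\sigma=0,\\ \max\{(d/\epsilon)^{1/3},(d/\epsilon^2)^{1/4}\},&\sigma=1.\end{cases}$$

**Sketch of proof.** An accurate chain must have almost no mean displacement in one round started near the target. We compute this displacement on our examples and find that it is too large unless $T$ is small. A small $T$ in turn forces $T^{-2}\log(d/\epsilon^2)$ rounds. For the upper bounds, we test the one-round error against smooth vector fields. Its leading term is an explicit double integral, which vanishes for every potential when $\sigma=1$. The remaining term $T^6d$ comes from the squared separation of the clients. Theorem 4.3 shows that no anchor rule of bounded size removes it.

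| Method | Previous bound | This paper |
|---|---|---|
| AFHMC, $\epsilon\ge1/d$ | $O((d/\epsilon^2)^{1/3})$ | $\Theta((d/\epsilon^2)^{1/3})$, also with Lipschitz Hessians |
| AFHMC, $\epsilon\le1/d$ | $O((d/\epsilon^2)^{1/3})$ | $\Theta((d/\epsilon)^{1/2})$ |
| Best rule of bounded size, $\epsilon\ge d^{-1/2}$ | $O((d/\epsilon^2)^{1/3})$ | $\Theta((d/\epsilon)^{1/3})$ |
| Best rule of bounded size, $\epsilon\le d^{-1/2}$ | $O((d/\epsilon^2)^{1/3})$ | $O((d/\epsilon^2)^{1/4})$ |

*Table 1: Worst-case rounds for $m=1/2$ and $M=3/2$, with logarithms omitted.*

**Remark 4.5.** Suppose every $f_c$ is a sum of functions of single coordinates. Then the coordinates evolve independently. Applying Theorem 4.4 in dimension one and adding the squared errors bounds the bias of AFHMC by $C(\eta+T^4)\sqrt d$. Thus $O((d/\epsilon^2)^{1/4}\log(d/\epsilon^2))$ rounds suffice, and no separable example can exhibit the exponent $1/3$.

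## 5 Conclusions and Discussions

At small fixed accuracy, the $d^{1/3}$ cost of AFHMC cannot be lowered by a sharper analysis, by tuning to the instance, by assuming Lipschitz Hessians, or by any anchor rule of bounded size. The dependence on accuracy can be lowered. Look-ahead AFHMC replaces $\epsilon^{-2/3}$ by the optimal $\epsilon^{-1/3}$ for $\epsilon\ge d^{-1/2}$. Below that threshold it reaches the rate $(d/\epsilon^2)^{1/4}$ that motivated AFHMC.

**Limitations.** We treat constant tunings and do not track the condition number. Theorem 4.2 does not cover the stronger $\ell_\infty$-type Hessian condition of Liang et al. (2025). Theorem 4.3 does not cover anchors chosen adaptively or off the momentum line. The optimal rate among anchor rules for $\epsilon<d^{-1/2}$ remains open.

# Appendix

## A Notations and definitions

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|X\|_r=(\mathbb E|X|^r)^{1/r}$. Inside $\|\cdot\|_2$, matrices are measured in the Frobenius norm.

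### A.1 Gaussian reference process

In the lower bounds, $f=|\theta|^2/2$, $T\le1$, and constants are absolute. Put $h=2\arcsin(\eta/2)$ and $\gamma=(1-\eta^2/4)^{-1/2}$. Then
$$\eta\le h\le1.05\eta,\qquad\cos(Kh)\ge\tfrac12,\qquad\gamma^2\le\tfrac43,\qquad\eta^2/8\le\gamma-1\le\eta^2.$$
When $g_c=0$, the solution of (1) is
$$z_k=\cos(kh)\,\theta+\gamma\sin(kh)\,p.$$
One-round expectations are taken with $\theta\sim N(0,\gamma^2I)$. Each $z_k$ then has this same law, and matching coordinates of $z_k$ and $z_j$ have correlation $\cos((k-j)h)$.

Let $u_k^c=q_k^c-z_k$. Variation of constants in (1) gives
$$u_k^c=-\sum_{j<k}\omega_{kj}\Big(\nabla g_c(z_j+u_j^c)-\sum_i\beta_{ji}\nabla g_c(A_i)\Big),\tag{2}$$
where $\omega_{kj}=\eta^2\sin((k-j)h)/\sin h$, halved when $j=0$. The anchor terms cancel in the average over clients, so
$$\bar u:=\sum_cw_cu_K^c=-\sum_{k<K}\omega_{Kk}\sum_cw_c\nabla g_c(q_k^c).\tag{3}$$

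The weights are positive. They satisfy $\sum_j\omega_{kj}\le T^2/2$, and $\omega_{kj}\ge(k-j)\eta^2/2$ for $j\ge1$. Call $k$ *central* if $K/4\le k\le3K/4$. If $\eta\le\lambda\le T/16$ and $k$ is central, then
$$\omega_{Kk}\ge\frac{T^2}{8K},\qquad kh\ge4\lambda,\qquad\sum_{j<k:\ (k-j)h\le2\lambda}\omega_{kj}\ge\frac{\lambda^2}{16}.\tag{4}$$
For the last bound, keep the terms with $1\le k-j\le\lambda/\eta$.

### A.2 Ripples

A *ripple of scale $L$* is a smooth $G:\mathbb R^n\to\mathbb R$ with $|G|\le L^2$, $|\nabla G|\le L$ and $\|\nabla^2G\|\le1$. For independent standard Gaussian vectors $\xi,\xi'$, define
$$\psi(s)=L^{-2}\,\mathbb E\big\langle\nabla G(\gamma\xi),\nabla G(\gamma\xi\cos s+\gamma\xi'\sin s)\big\rangle.$$
The Hermite expansion of $\nabla G(\gamma\,\cdot)$ writes $\psi$ as a power series in $\cos s$ with nonnegative coefficients. Hence $\psi$ is nonnegative and nonincreasing on $[0,3/2]$.

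The *sine ripple* $G(y)=\lambda^2\sum_{i\le n}\sin(y_i/\lambda)$ has scale $L=\lambda\sqrt n$. For centered jointly Gaussian $U,V$,
$$\mathbb E\cos U\cos V=\tfrac12e^{-\operatorname{Var}(U-V)/2}+\tfrac12e^{-\operatorname{Var}(U+V)/2}.\tag{5}$$
For the sine ripple this gives $\psi(s)=e^{-\alpha}\cosh(\alpha\cos s)$ with $\alpha=\gamma^2/\lambda^2$. If $\lambda\le1/16$, then
$$\psi(2\lambda)-\psi(4\lambda)\ge\tfrac12e^{-8/3}-e^{-7}\ge\tfrac1{40}.\tag{6}$$

Our functions $g_c$ are sums over disjoint blocks of coordinates, so (2) holds separately in each block. A block has coordinates $(x,y)\in\mathbb R\times\mathbb R^n$, and $\bar u_x$ denotes the $x$-component of $\bar u$.

### A.3 Continuous processes

In the upper bound, constants depend only on $m$ and $M$, and $T_0$ is sufficiently small. We may assume that every $f_c$ is smooth. Indeed, symmetric mollification preserves Assumptions 1–2 and approximates $f_c$ and $\nabla f_c$ uniformly. Both $\pi$ and each fixed $\pi_t$ then converge in $\mathcal W_2$.

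Let $\ddot X_t=-\nabla f(X_t)$, with $X_0\sim\pi$ and an independent velocity $\dot X_0=p\sim N(0,I)$. The process $(X_t,\dot X_t)_{t\in\mathbb R}$ is stationary, and $(X_{-t})_t$ has the same law as $(X_t)_t$. With $A=X_0+\sigma Tp$, define
$$X_t^c=X_0+tp-\int_0^t(t-s)\big(\nabla f_c(X_s^c)-\nabla g_c(A)\big)ds,\qquad\delta_t^c=X_t^c-X_t.\tag{7}$$
The one-round error is
$$e(X_0,p):=\sum_cw_c\delta_T^c=-\int_0^T(T-t)\sum_cw_c\big(\nabla f_c(X_t+\delta_t^c)-\nabla f_c(X_t)\big)dt.\tag{8}$$

Put $B=|p|+|\nabla f(X_0)|$. Integration by parts gives $\mathbb E_\pi|\nabla f|^2\le Md$ and $\mathbb E_\pi|\nabla f|^4\le M(d+2)\mathbb E_\pi|\nabla f|^2$. Hence $\|B\|_4\lesssim\sqrt d$.

Let $(Y_\ell,p_\ell)_{\ell\in\mathbb Z}$ be the stationary exact HMC chain with trajectory length $T$, and let $P$ be the transition operator of $(Y_\ell)$. Set
$$\rho=1-T^2,\qquad e_\ell=e(Y_\ell,p_\ell),\qquad Z_\ell=\sum_{j\ge0}\rho^je_{\ell-1-j}.$$

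## B Proofs

### B.1 Main proofs

The lemmas used here are stated and proved in Sections B.2 and B.3.

**Proof of Theorem 4.1.** Fix a small absolute $b\le1/6$ for which Lemma B.2(b) gives $\mathbb E\bar u_x\gtrsim T^6$. For a large constant $C_1$, define $\lambda$ by
$$\min\{\lambda^3\sqrt n,\lambda^4n\}=C_1\epsilon.$$
Choosing $\epsilon_0$ after $C_1$ makes $\lambda\le(C_1\epsilon_0)^{1/4}$ as small as needed.

Take $f_\pm=|\theta|^2/2\pm g$, where $g$ is a sum of blocks from Lemma B.2:

- one main block, built from the sine ripple on $\mathbb R^n$ with wavelength $\lambda$;
- $n$ two-dimensional blocks, each built from $G(y)=\sin y$ with $L=1$.

These use $3n+1\le d/2$ coordinates, and $\|\nabla^2g\|\le1/2$. Appendix C shows that $H\le n$.

Suppose $t_\epsilon<\infty$. Lemma B.1(a) gives $\eta^2\sqrt n\lesssim\epsilon$. If $K\ge3$, the two-dimensional blocks give $|\mathbb E\bar u|\gtrsim T^6\sqrt n$, so Lemma B.1(c) yields $T^4\sqrt n\lesssim\epsilon$. If $K\le2$, the same bound follows from $T^4\le4\eta^2$. Since $\epsilon\le\lambda^3\sqrt n/C_1$, a large $C_1$ ensures
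$$\eta^2\le\lambda^3,\qquad T^4\le\lambda^3.\tag{9}$$

Assume that $T\ge16\lambda$. Apply Lemma B.2(a) to the main block, with $L=\lambda\sqrt n$. By (6) and (9), for small $\lambda$,
$$\mathbb E\bar u_x\gtrsim\min\{L,L^2\}\lambda^2T^2=C_1\epsilon T^2.$$
This contradicts Lemma B.1(c) when $C_1$ is large. Hence $T<16\lambda$, and Lemma B.1(b) gives $t_\epsilon\gtrsim\lambda^{-2}\log(d/\epsilon^2)$. Finally, $\lambda^{-2}\asymp\min\{(n/\epsilon^2)^{1/3},(n/\epsilon)^{1/2}\}$. ∎

**Proof of Theorem 4.2.** Put $n=\lfloor d/8\rfloor$, define $\lambda$ by $\lambda^3\sqrt n=C_1\epsilon\log n$, and let $L=\lambda\sqrt n$. For large $C_1$ we have $L^3=C_1\epsilon n\log n\ge1$. Also $\lambda\log n\to0$ as $d\to\infty$, uniformly in $\epsilon\le\epsilon_0$.

Repeat the preceding construction with the ripple of Lemma B.3 in the main block. That block has third derivative of norm $O(b/L)$, and the other blocks have third derivative of norm $O(b)$. A small $b$ therefore makes the Hessians $1$-Lipschitz.

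If $t_\epsilon<\infty$, then (9) holds as before. If also $T\ge16\lambda$, then $T^4\le\lambda^3=o(\lambda^2/\log n)$, and Lemmas B.2(a) and B.3 give
$$\mathbb E\bar u_x\gtrsim L\lambda^2T^2/\log n=C_1\epsilon T^2.$$
This again contradicts Lemma B.1(c). So $T<16\lambda$, and
$$t_\epsilon\gtrsim\lambda^{-2}\log d\asymp(d/\epsilon^2)^{1/3}(\log d)^{1/3}.\qquad∎$$

**Proof of Theorem 4.3.** Take $R\asymp J^2$ and $b\asymp J^{-10}$ from Lemma B.4. For a large constant $C_4$, set
$$\lambda_0^2=\frac{C_4}{b}\Big(\frac\epsilon d\Big)^{1/3},\qquad\lambda_l=2^l\lambda_0,\qquad n_l=\lfloor2^{-l}d/8\rfloor.$$
For each $l\ge0$ with $\lambda_l\le1$, include one block from Lemma B.4 with parameters $(\lambda_l,n_l)$.

Since $\epsilon\ge d^{-1/2}$, we have $\lambda_0^2\ge(C_4/b)d^{-1/2}$. Every included block thus has $2^l\le d^{1/4}$. As $d\ge\epsilon_0^{-2}$ is large, $n_l\ge\max\{1,2^{-l}d/16\}$. The blocks use at most $2\sum_ln_l\le d/2$ coordinates.

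The numbers $\mu_l=b\lambda_l^3\sqrt{n_l}/2000$ satisfy
$$\mu_l/\lambda_l\gtrsim C_4,\qquad b\mu_l^2\gtrsim C_4^3\epsilon.$$
A small $\epsilon_0$ also ensures $b\ge C_4\epsilon$.

Suppose $t_\epsilon<\infty$. Lemma B.1(a) gives $\eta\le\lambda_0$. If $T\ge R\lambda_0$, some included block has $R\le T/\lambda_l\le2R$. Lemma B.4 then gives
$$|\mathbb E\bar u|\gtrsim bT^2\min\{\mu_l^2,1\}\gtrsim C_4\epsilon T^2,$$
which contradicts Lemma B.1(c). Hence $T<R\lambda_0$. Lemma B.1(b) finishes the proof, because $(R\lambda_0)^{-2}\asymp J^{-14}(d/\epsilon)^{1/3}$. ∎

**Proof of Theorem 4.4.** Drive the algorithm with the momenta $p_\ell$ of the exact chain, and put $\Delta_\ell=\theta_\ell-Y_\ell$. By Lemma B.5(c) and (d),
$$\Delta_{\ell+1}=U_\ell\Delta_\ell+e_\ell+r_\ell,$$
where $\|U_\ell\|\le1-mT^2/4$, $\|U_\ell-I\|\lesssim T^2$ and $\|r_\ell\|_2\lesssim\eta T^2\sqrt d$. Here $U_\ell$ is the average of $\nabla_\theta F(\cdot,p_\ell)$ over the segment from $Y_\ell$ to $\theta_\ell$.

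Since $Z_{\ell+1}=\rho Z_\ell+e_\ell$,
$$\Delta_{\ell+1}-Z_{\ell+1}=U_\ell(\Delta_\ell-Z_\ell)+(U_\ell-\rho I)Z_\ell+r_\ell.$$
The sequence $Z_\ell$ is stationary, so iteration gives
$$\|\Delta_t\|_2\le(1-mT^2/4)^t\|\Delta_0\|_2+C\|Z_0\|_2+C\eta\sqrt d.$$
Because $\theta_0$ is deterministic, $\|\Delta_0\|_2=\mathcal W_2(\pi_0,\pi)$. The triangle inequality and Lemma B.5(a) give $\|Z_0\|_2\le T^{-2}\|e\|_2\lesssim T^3\sqrt d$. Lemma B.7 gives $\|Z_0\|_2\lesssim\mathcal B_\sigma$. This proves the error bound.

For the cost, take $T$ to be a small multiple of
$$\max\{(\epsilon^2/d)^{1/6},(\epsilon/d)^{1/4}\}\ \text{ if }\sigma=0,\qquad\min\{(\epsilon/d)^{1/6},(\epsilon^2/d)^{1/8}\}\ \text{ if }\sigma=1.$$
Then choose $K$ large enough that $C\eta\sqrt d\le\epsilon/3$. The error is at most $\epsilon$ after $O(T^{-2}\log(d/\epsilon^2))$ rounds. ∎

### B.2 Mean displacement in one round

**Lemma B.1 (Necessary conditions for accuracy).** *Consider a rule of size $J$ with $T\le1$ and $f=|\theta|^2/2$. Suppose that $\|\nabla^2g_c\|\le1/(2J)$ and that at least $d/2$ coordinates appear in no $g_c$. If $\epsilon\le1/36$ and $t_\epsilon<\infty$, then:*

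*(a) $\eta^2\sqrt d\lesssim\epsilon$;*

*(b) $t_\epsilon\gtrsim T^{-2}\log(d/\epsilon^2)$;*

*(c) $|\mathbb E\bar u|\lesssim T^2\epsilon$.*

*Proof.* Put $r=\cos(Kh)\in[1/2,1)$. At round $t$, the unused coordinates are independent Gaussians with variance $\gamma^2(1-r^{2t})$. Comparing standard deviations gives
$$\sqrt{d/2}\,\big|\gamma\sqrt{1-r^{2t}}-1\big|\le\epsilon\qquad(t\ge t_\epsilon).$$
Letting $t\to\infty$ yields $(\gamma-1)\sqrt{d/2}\le\epsilon$, which proves (a). Comparing $t=t_\epsilon$ with this limit yields $r^{2t_\epsilon}\le6\epsilon/\sqrt d$. Since $\log(1/r)\lesssim T^2$, this proves (b).

For (c), let $\Lambda$ be the largest Lipschitz constant of the maps $\theta\mapsto u_k^c$. Equation (2) gives $\Lambda\le\frac{T^2}2\big(\frac{1+\Lambda}2+\frac12\big)$, so $\Lambda\le T^2$. Therefore
$$D(\theta):=\mathbb E[F(\theta,p)-\theta\mid\theta]=(r-1)\theta+\mathbb E[\bar u\mid\theta]$$
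is $2T^2$-Lipschitz. Its mean under $N(0,\gamma^2I)$ is $\mathbb E\bar u$, and its mean under $\pi_t$ is $\mathbb E\theta_{t+1}-\mathbb E\theta_t$. For $t\ge t_\epsilon$ these two laws are within $3\epsilon$ in $\mathcal W_2$. Hence
$$|\mathbb E\bar u-(\mathbb E\theta_{t+1}-\mathbb E\theta_t)|\le6T^2\epsilon.$$
Average over a long range of $t$. The differences telescope and $|\mathbb E\theta_t|\le\epsilon$, which proves (c). ∎

**Lemma B.2 (Two-client block).** *Let $G$ be a ripple of scale $L$, let $\nu=\min\{1,1/L\}$, and let $0<b\le1/6$. Put*
$$g(x,y)=b\,(1+\sin\nu x)\,G(y).$$
*Then $\|\nabla^2g\|\le3b$. For AFHMC with two equally weighted clients and $g_\pm=\pm g$, the following hold with an absolute $C$.*

*(a) If $\eta\le\lambda\le T/16$, then*
$$\mathbb E\bar u_x\ge b^2\min\{L,L^2\}\,T^2\Big(C^{-1}\lambda^2\big(\psi(2\lambda)-\psi(4\lambda)\big)-CbT^4\Big).$$

*(b) If $n=L=1$, $G=\sin$ and $K\ge3$, then $\mathbb E\bar u_x\ge b^2T^6(C^{-1}-Cb)$.*

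*Proof.* Since $\nu L\le1$, differentiation gives
$$|\nabla g|\le3bL,\qquad\|\nabla^2g\|\le3b,\qquad|\nabla\partial_xg|\le2b\nu L,\qquad\|\nabla^2\partial_xg\|\le2b\nu.$$
Let $v_k=\sum_{j<k}\omega_{kj}(\nabla g(z_j)-\nabla g(z_0))$. By (2),
$$|u_k^\pm|\le3bT^2L,\qquad|u_k^\pm\pm v_k|\lesssim b^2T^4L.$$
A Taylor expansion of $\partial_xg$ in (3) now gives
$$\begin{aligned}\bar u_x&=-\frac12\sum_k\omega_{Kk}\big(\partial_xg(z_k+u_k^+)-\partial_xg(z_k+u_k^-)\big)\\&=\sum_k\omega_{Kk}\langle\nabla\partial_xg(z_k),v_k\rangle+O(b^3\nu L^2T^6).\end{aligned}$$

Write $z_k=(x_k,y_k)$ and $a(x)=1+\sin\nu x$. The processes $(x_k)$ and $(y_k)$ are independent. By symmetry,
$$\mathbb E\,a''(x_k)a'(x_j)=0,\qquad\mathbb E\,a'(x_k)a(x_j)=\nu e^{-\nu^2\gamma^2/2}.$$
It follows that
$$\mathbb E\langle\nabla\partial_xg(z_k),\nabla g(z_j)\rangle=b^2\nu L^2e^{-\nu^2\gamma^2/2}\psi((k-j)h).$$
Consequently,
$$\mathbb E\bar u_x=b^2\nu L^2\big(e^{-\nu^2\gamma^2/2}\Sigma+O(bT^6)\big),\qquad\Sigma=\sum_{j<k<K}\omega_{Kk}\omega_{kj}\big(\psi((k-j)h)-\psi(kh)\big).$$
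Here $\nu L^2=\min\{L,L^2\}$, and the exponential is at least $1/2$. Every term of $\Sigma$ is nonnegative because $\psi$ is nonincreasing.

For (a), keep the terms with $k$ central and $(k-j)h\le2\lambda$. Then (4) gives $\Sigma\gtrsim T^2\lambda^2(\psi(2\lambda)-\psi(4\lambda))$.

For (b), the formula for $\psi$ with $\alpha=\gamma^2\in[1,4/3]$ gives $-\psi'(s)\gtrsim s$ on $[0,Kh]$. So $\psi((k-j)h)-\psi(kh)\gtrsim j^2\eta^2$. For $K\ge3$ we obtain
$$\Sigma\gtrsim\eta^6\sum_{1\le j<k<K}(K-k)(k-j)j^2\gtrsim T^6.\qquad∎$$

**Lemma B.3 (A ripple with small third derivative).** *Let $n\ge3$, suppose $\lambda\log n$ is below a small absolute constant, and put $L=\lambda\sqrt n$. There is a ripple $G$ of scale $L$ with $\|\nabla^3G\|\le1/L$ such that, for all $\eta\le\lambda$,*
$$\psi(2\lambda)-\psi(4\lambda)\gtrsim1/\log n.$$

*Proof.* With independent standard Gaussian coefficients $\zeta_\tau,\zeta'_\tau$, define
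$$\Xi(w)=2^{-n/2}\sum_{\tau\in\{\pm1\}^n}\big(\zeta_\tau\cos\langle\tau,w\rangle+\zeta'_\tau\sin\langle\tau,w\rangle\big),\qquad\Xi_*=\max_{0\le k\le3}\sup_w\|\nabla^k\Xi(w)\|.$$

We use the tail form of Dudley's inequality (Vershynin, 2018, §8.1). It implies that a continuous centered Gaussian process $V$ with standard deviations at most $s_0$ satisfies
$$\big\|\sup|V|\big\|_2\lesssim s_0+\int_0^{2s_0}\sqrt{\log\mathcal N(r)}\,dr,$$
where $\mathcal N(r)$ is the covering number in its $L^2$ metric.

Apply this to $V(w,v)=\partial_v^k\Xi(w)$ with $|v|=1$. By periodicity we may take $w\in[0,7]^n$. The variance is $2^{-n}\sum_\tau\langle\tau,v\rangle^{2k}\le15$. Since $|\tau|=\sqrt n$, the map $(w,v)\mapsto V(w,v)$ is $O(n^2)$-Lipschitz into $L^2$. Thus $\mathcal N(r)\le(Cn^3/r)^{2n}$. By polarization, $\mathbb E\,\Xi_*^2\lesssim n\log n$.

Next, set
$$\Psi(s)=\mathbb E_{\xi,\xi'}\big\langle\nabla\Xi(\xi/L),\nabla\Xi((\xi\cos s+\xi'\sin s)/L)\big\rangle.$$
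Averaging over the coefficients gives $\mathbb E\Psi(s)=ne^{-(1-\cos s)/\lambda^2}$. Hence $\mathbb E[\Psi(2\lambda)-\Psi(4\lambda)]\ge n(e^{-2}-e^{-7})$. Some realization with $\Xi_*>0$ therefore satisfies
$$\Psi(2\lambda)-\Psi(4\lambda)\gtrsim\Xi_*^2/\log n.$$

For this realization take $G(y)=L^2\Xi(y/L)/\Xi_*$. Then $\|\nabla^kG\|\le L^{2-k}$ for $0\le k\le3$. If $\gamma$ were $1$, we would have $\psi=\Psi/\Xi_*^2$. Restoring $\gamma$ changes $\psi$ by at most $2(\gamma-1)\sqrt n/L\le2\lambda$. By assumption this is small compared with $1/\log n$. ∎

**Lemma B.4 (Three-client block).** *Let $R=C_2J^2$ and $b=1/(C_3J^2R^4)$, for sufficiently large absolute constants $C_2,C_3$. Let $G$ be the sine ripple on $\mathbb R^n$ with wavelength $\lambda$ and scale $L=\lambda\sqrt n$. Define*
$$S=G/L,\qquad\chi(s)=\frac{s^2}{1+s^2},\qquad\phi(x,y)=\arctan(x)\,\chi(S(y)),$$
*and take three equally weighted clients with*
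$$g_1=b(G+\phi),\qquad g_2=-bG,\qquad g_3=-b\phi.$$
*Then $\|\nabla^2g_c\|\le1/(2J)$. Put $\mu=bL\lambda^2/2000$. If $\eta\le\lambda$, $R\le T/\lambda\le2R$ and $\mu\ge200\lambda$, then every rule of size $J$ satisfies*
$$-\mathbb E\bar u_x\gtrsim bT^2\min\{\mu^2,1\}.$$

*Proof.* We have $|S|\le L$, $|\nabla S|\le1$ and $\|\nabla^2S\|\le1/L$. Also $|\chi'(s)|\le\min\{1,2|s|\}$ and $|\chi''|\le2$. Hence $|\nabla\phi|\le4|S|$ and $\|\nabla^2\phi\|\lesssim1$. This gives $\|\nabla^2g_c\|\lesssim b$, and the first claim follows.

The displacement bound has a fixed sign, so it suffices to prove it conditionally on $(\sigma,\beta)$. By (3),
$$-\bar u_x=\frac b3\sum_k\omega_{Kk}\big(\partial_x\phi(q_k^1)-\partial_x\phi(q_k^3)\big),\qquad\partial_x\phi=\frac{\chi(S)}{1+x^2}\ge0.\tag{10}$$
We show that $S$ stays small for client 3 and moves by order $\mu$ for client 1.

*Step 1: linearization.* For a function $\varphi$, let
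$$V_k[\varphi]=\sum_{j<k}\omega_{kj}\Big(\nabla\varphi(z_j)-\sum_i\beta_{ji}\nabla\varphi(A_i)\Big).$$
For $r\in\{2,\infty\}$, equation (2) gives
$$\max_k\|u_k^c\|_r\le2\max_k\|V_k[g_c]\|_r,\qquad\|u_k^c+V_k[g_c]\|_r\lesssim bT^2\max_j\|V_j[g_c]\|_r.$$
Each $z_j$ and each $A_i$ has i.i.d. centered Gaussian coordinates. So $\|S\|_2\le\lambda$ at all these points, and $\|V_k[\phi]\|_2\le4J\lambda$. It follows that $\|u_k^3\|_2\le\lambda$ and $\|S(q_k^3)\|_2\le2\lambda$. Thus, for every $k$,
$$\mathbb E\,\partial_x\phi(q_k^3)\le4\lambda^2.$$
For client 1 we have $\|V_k[g_1]\|_\infty\lesssim bJT^2L$. A Taylor expansion of $S$ gives
$$S(q_k^1)=S(z_k)-bE_k-b\langle\nabla S(z_k),V_k[\phi]\rangle+O(b^2J^2T^4L),\tag{11}$$
where $E_k=\langle\nabla S(z_k),V_k[G]\rangle$. Since $T\le2R\lambda$, the remainder is $O(bL\lambda^4/C_3)$. For large $C_3$ its absolute value is at most $\mu$.

*Step 2: steps far from all anchors.* Call a central $k$ *good* if $|\gamma\sin(kh)-\sigma_iT|\ge T/(100J)$ for every $i$. Consecutive values of $\gamma\sin(kh)$ increase by at least $\eta/2$. The anchors therefore exclude at most $J+K/25$ indices. As $K\ge R\ge200J$, at least $K/4$ indices are good.

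Fix a good $k$. Each coordinate of $z_k-A_i$ has variance at least $T^2/(100J)^2$, and each coordinate of $z_k+A_i$ has variance at least $1$. By (5),
$$0\le\mathbb E\langle\nabla S(z_k),\nabla G(A_i)\rangle\le Le^{-R^2/(20000J^2)}.$$
On the other hand, $\mathbb E\langle\nabla S(z_k),\nabla G(z_j)\rangle=L\psi((k-j)h)\ge0$. Using (4) and (6),
$$\mathbb EE_k\ge L\lambda^2\Big(\frac1{640}-2JR^2e^{-R^2/(20000J^2)}\Big)\ge\frac{L\lambda^2}{1000}$$
for large $C_2$, uniformly in $J$. So $b\,\mathbb EE_k\ge2\mu$.

The variable $E_k$ is a sum of $n$ independent terms, each bounded by $J\lambda/\sqrt n$. Its standard deviation is thus at most $J\lambda$. By (11), $S(q_k^1)\le-\mu+\zeta$ for a random variable $\zeta$ with
$$\|\zeta\|_2\le\lambda+5bJ\lambda\le2\lambda.$$

*Step 3: the resulting force.* By Chebyshev's inequality, $|S(q_k^1)|\ge\mu/2$ with probability at least $3/4$. Since $|\partial_xg_1|\le b$, the $x$-component of $u_k^1$ is at most $1$ in absolute value. The $x$-component of $q_k^1$ therefore lies in $[-4,4]$ with probability at least $3/4$. For good $k$ we conclude that
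$$\mathbb E\,\partial_x\phi(q_k^1)\ge\frac{\chi(\mu/2)}{34}\ge\frac{\min\{\mu^2,1\}}{170}.$$
By (4), the good indices carry total weight at least $T^2/32$. Equation (10) now gives
$$-\mathbb E\bar u_x\ge\frac{bT^2}3\Big(\frac{\min\{\mu^2,1\}}{5440}-2\lambda^2\Big).$$
Finally, $\lambda\le1/R\le1/200$, so $\min\{\mu,1\}\ge200\lambda$. This proves the lemma. ∎

### B.3 Error control for the upper bound

**Lemma B.5 (Pathwise estimates).** *For $0\le t\le T\le T_0$ and $\sigma\in\{0,1\}$, the following hold.*

*(a) $|\dot X_t|\lesssim B$, $|\delta_t^c|\lesssim T^3B$ and $|e|\lesssim T^5B$. Moreover $\delta_t^c=\hat\delta_t^c+O(T^4B)$, where*
$$\hat\delta_t^c=-\int_0^t(t-s)\big(\nabla g_c(X_s)-\nabla g_c(X_{\sigma T})\big)ds.$$

*(b) In operator norm, $\nabla_{X_0}X_t=I+O(T^2)$ and $\nabla_pX_T=T(I+O(T^2))$. The vectors $\delta_t^c$ and $e$ are $O(T^2)$-Lipschitz as functions of $(X_0,p)$, and also as functions of $(X_t,\dot X_t)$.*

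*(c) $F(X_0,p)=X_T+e+O(\eta T^2B)$.*

*(d) $\|\nabla_\theta F\|\le1-mT^2/4$ and $\|\nabla_\theta F-I\|\lesssim T^2$. Also $\|\nabla_{X_0}X_T\|\le1$.*

*Proof.* (a) The force in (7) equals $\nabla f(X_0)+O(|X_s^c-X_0|+T|p|)$. Take suprema over $[0,T]$ and use that $T$ is small. This shows that the velocity and acceleration of $X^c$ are $O(B)$, and the same holds for $X$. In particular, $|A-X_{\sigma T}|\lesssim T^2B$. Next,
$$\delta_t^c=-\int_0^t(t-s)\big(\nabla f_c(X_s^c)-\nabla f_c(X_s)+\nabla g_c(X_s)-\nabla g_c(A)\big)ds.$$
Hence $\sup|\delta^c|\lesssim T^2\sup|\delta^c|+T^3B$, so $\sup|\delta^c|\lesssim T^3B$. The same display then gives the approximation by $\hat\delta^c$. Equation (8) gives the bound on $e$.

(b) Differentiating the integral equations gives the two Jacobian estimates. It also shows that $X_s$ and $X_s^c$ are $O(1)$-Lipschitz in $(X_0,p)$. By the last display, $\delta_t^c$ is $O(T^2)$-Lipschitz, and so is $e$. The backward flow $(X_t,\dot X_t)\mapsto(X_0,p)$ is $O(1)$-Lipschitz, which gives the final claim.

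(c) Summing (1) twice gives (7) at $t=k\eta$, with the integral replaced by the trapezoidal rule. This rule is exact for a constant force. After the initial force is subtracted, the integrand in (7) is $O(TB)$-Lipschitz in $s$. The quadrature error is therefore $O(\eta T^2B)$, and
$$\max_k|q_k^c-X_{k\eta}^c|\lesssim T^2\max_k|q_k^c-X_{k\eta}^c|+\eta T^2B.$$
Absorb the first term and average over clients.

(d) We have $\nabla_\theta q_k^c=I+O(T^2)$, and the anchor terms cancel in $F$. So $\nabla_\theta F=I-\frac{T^2}2\mathsf H+O(T^4)$, where $\mathsf H$ is a convex combination of the matrices $\nabla^2f_c(q_k^c)$. Since $mI\preceq\mathsf H\preceq MI$, both bounds follow. The same argument applies to the exact flow. ∎

For a vector field $v$, put $\|v\|_{1,2}^2=\mathbb E_\pi|v|^2+\mathbb E_\pi\|\nabla v\|_F^2$.

**Lemma B.6 (Weak error).** *Every Lipschitz $C^1$ vector field $v$ satisfies*
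$$|\mathbb E\langle v(X_0),e\rangle|\lesssim T^2\mathcal B_\sigma\|v\|_{1,2}.$$

*Proof.* Normalize $\|v\|_{1,2}=1$. We use two facts.

First, stationarity gives $\mathbb E|\nabla v(X_s)\dot X_s|^2\le1$. Hence $\|v(X_t)-v(X_0)\|_2\le t$.

Second, integration by parts under $\pi$ gives
$$\mathbb E_\pi\big(\langle\nabla f,v\rangle-\operatorname{div}v\big)^2=\mathbb E_\pi\operatorname{tr}\big((\nabla v)^2\big)+\mathbb E_\pi\langle v,\nabla^2f\,v\rangle\lesssim1.$$
Let $D(x,p)$ be a $C^1$ function which, with its gradient, grows at most polynomially. Under $\pi\otimes N(0,I)$ it follows that
$$|\mathbb E\langle v(x),\nabla_xD\rangle|=\big|\mathbb E\big[(\langle\nabla f,v\rangle-\operatorname{div}v)D\big]\big|\lesssim\|D\|_2.\tag{$*$}$$

*Step 1: linearization.* Fix $t$ and $c$, and regard $\delta=\delta_t^c$ as a function of $x=X_t$ and $\dot X_t$. The function
$$D=f_c(x+\delta)-f_c(x)-\langle\nabla f_c(x),\delta\rangle$$
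satisfies $\|D\|_2\lesssim\|\delta\|_4^2\lesssim T^6d$. Its gradient is
$$\nabla_xD=\nabla f_c(x+\delta)-\nabla f_c(x)-\nabla^2f_c(x)\delta+(\nabla_x\delta)^\top\big(\nabla f_c(x+\delta)-\nabla f_c(x)\big),$$
and the last term is $O(T^5B)$.

We now replace $v(X_0)$ by $v(X_t)$, apply $(*)$, and replace $\delta$ by $\hat\delta_t^c$. This gives
$$\mathbb E\langle v(X_0),\nabla f_c(X_t+\delta)-\nabla f_c(X_t)\rangle=\mathbb E\langle v(X_t),\nabla^2f_c(X_t)\hat\delta_t^c\rangle+O(\mathcal B_1).$$
Since $\sum_cw_c\hat\delta_t^c=0$, we may replace $\nabla^2f_c$ by $\nabla^2g_c$ after averaging over clients. Define
$$\Gamma(r)=\sum_cw_c\,\mathbb E\big\langle\nabla^2g_c(X_0)v(X_0),\nabla g_c(X_r)-\nabla g_c(X_0)\big\rangle.$$
By time reversal, $\Gamma$ is even. Stationarity and (8) give
$$\mathbb E\langle v(X_0),e\rangle=\int_0^T\!\!\int_0^t(T-t)(t-s)\big(\Gamma(t-s)-\Gamma(t-\sigma T)\big)\,ds\,dt+O(T^2\mathcal B_1).$$

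*Step 2: the case $\sigma=1$.* Substitute $r=t-s$ in the first term and $r=T-t$ in the second. Each term becomes
$$\frac12\int_0^Tr(T-r)^2\,\Gamma(r)\,dr.$$
The double integral therefore vanishes.

*Step 3: the case $\sigma=0$.* Since $\mathcal B_1\lesssim\mathcal B_0$, it suffices to show that $|\Gamma(r)|\lesssim T^2d$ for $0\le r\le T$. Put $W_c=\nabla g_c(X_r)-\nabla g_c(X_0)$, so that $|W_c|\lesssim TB$. Applying $(*)$ to $D=|W_c|^2/2$, as a function of $(X_0,p)$, gives
$$\big|\mathbb E\big\langle\nabla^2g_c(X_r)(\nabla_{X_0}X_r)v(X_0)-\nabla^2g_c(X_0)v(X_0),\,W_c\big\rangle\big|\lesssim T^2d.$$
Replacing $(\nabla_{X_0}X_r)v(X_0)$ by $v(X_r)$ changes the expectation by $O(T^2\sqrt d)$. The pair $(X_0,X_r)$ is exchangeable. After this replacement, the weighted average of the expectations therefore equals $-2\Gamma(r)$. ∎

**Lemma B.7 (Accumulated error).** $\|Z_0\|_2\lesssim\mathcal B_\sigma$.

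*Proof.* Note that $T^4\sqrt d\le\mathcal B_\sigma$. Let $\bar e(x)=\mathbb E_p\,e(x,p)$. By Lemma B.5,
$$\|\bar e\|_2\lesssim T^5\sqrt d,\qquad\|\nabla\bar e\|_2\lesssim T^2\sqrt d.$$
The variables $e_\ell-\bar e(Y_\ell)$ are martingale differences. They contribute at most $\|e\|_2/T\lesssim\mathcal B_\sigma$ to $\|Z_0\|_2$.

Let $\varphi=\sum_{j\ge0}\rho^jP^j\bar e$. By Lemma B.5(b) and (d), it is $C^1$ and Lipschitz. It solves $\varphi-\rho P\varphi=\bar e$. Put $Q=\mathbb E_\pi\langle\bar e,\varphi\rangle$. Expanding the square gives
$$\Big\|\sum_{j\ge0}\rho^j\bar e(Y_{-1-j})\Big\|_2^2=\frac{2Q-\|\bar e\|_2^2}{1-\rho^2}\le\frac{2Q}{T^2}.$$
It remains to show that $\sqrt Q\lesssim T\mathcal B_\sigma$.

From $Q=\|\varphi\|_2^2-\rho\,\mathbb E_\pi\langle\varphi,P\varphi\rangle$ we obtain
$$T^2\|\varphi\|_2^2\le Q,\qquad\|\varphi\|_2^2-\|P\varphi\|_2^2\le2Q.$$
For each component $\varphi_i$, Lemma B.5(b) and Gaussian integration by parts in $p$ give
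$$\nabla P\varphi_i(x)=T^{-1}\,\mathbb E[\,p\,\varphi_i(X_T)\mid X_0=x]+O\big(T^2P|\nabla\varphi_i|(x)\big).$$
By Bessel's inequality, the squared norm of this conditional expectation is at most $\operatorname{Var}(\varphi_i(X_T)\mid X_0=x)$. Summing over $i$ and integrating against $\pi$ yields
$$\|\nabla P\varphi\|_2\le T^{-1}\big(\|\varphi\|_2^2-\|P\varphi\|_2^2\big)^{1/2}+CT^2\|\nabla\varphi\|_2.\tag{12}$$

Now use $\|\nabla\varphi\|_2\le\|\nabla\bar e\|_2+\|\nabla P\varphi\|_2$, and absorb $CT^2\|\nabla P\varphi\|_2$ into the left side. Together with $\|P\varphi\|_2\le\sqrt Q/T$, this gives
$$\|P\varphi\|_{1,2}\lesssim\sqrt Q/T+T^4\sqrt d.$$
Finally, apply Lemma B.6 with $v=P\varphi$:
$$Q=\|\bar e\|_2^2+\rho\,\mathbb E_\pi\langle\bar e,P\varphi\rangle\lesssim T^2\mathcal B_\sigma^2+T\mathcal B_\sigma\sqrt Q.$$
Hence $\sqrt Q\lesssim T\mathcal B_\sigma$. ∎

## C The heterogeneity metric of the example

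In the notation of Section A.3, the metric of Liang et al. (2026) is
$$H=\max_{1\le i\le K}\sum_cw_c\frac{\mathbb E|\nabla g_c(X_{i\eta})-\nabla g_c(X_0)|^2}{(i\eta)^2}.$$
Write each difference as $\int_0^{i\eta}\nabla^2g_c(X_s)\dot X_s\,ds$. Jensen's inequality and stationarity give
$$H\le\sum_cw_c\,\mathbb E_\pi\|\nabla^2g_c\|_F^2.$$
In the instance of Theorem 4.1, each $\nabla^2g_c$ has rank at most $4n$ and operator norm at most $1/2$. Hence $H\le n$ for every tuning.
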